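# The Gradient Complexity of Spectral-Norm Updates for Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Spectral Descent was proposed to get more out of each expensive gradient estimate when training a Restricted Boltzmann Machine (RBM). We determine how far this can be taken for a weight update of spectral norm at most $r\ge1$, with $n$ units per layer. A method that sees the model only through polynomial-size minibatches needs $\tilde\Omega(\min\{n^2,nr^{2/3}\})$ sampling rounds in the worst case to come within one nat of the best update. This holds for the likelihood itself, and for the convex majorizer obtained by linearizing its data term. For that majorizer we give a matching algorithm at every inverse-polynomial accuracy, given exact samples, sufficiently large polynomial minibatches, and unrestricted computation between rounds. The algorithm uses only gradient estimates. A variant minimizes any log partition function with bounded features over a radius-$R$ convex set to accuracy $\varepsilon\le1$ with $\tilde O((R^2/\varepsilon)^{1/3})$ accurate gradients, however many states there are.

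## 1 Introduction

Every gradient of an RBM likelihood requires sampling from the model, and this dominates the cost of training. Carlson, Cevher and Carin [2015] therefore proposed to spend extra computation on each gradient. They linearize the data term of the objective, bound the log partition function by a quadratic in the spectral norm, and minimize the bound. The resulting method is Stochastic Spectral Descent (SSD).

Their proposal raises a quantitative question. *If computation between sampling rounds is free, how many rounds does it take to find the best weight update in a spectral-norm ball?*

For $n$ units per layer and radius $r\ge1$, we show that the answer for the convex majorizer underlying SSD is $\min\{n^2,nr^{2/3}\}$, up to logarithmic factors. The model allows exact samples in polynomial-size minibatches, but no direct inspection of the current weights. Table 1 compares this answer with the standard bounds. At constant radius and accuracy, the spectral quadratic bound gives $n^2$ gradients, acceleration gives $n^{3/2}$, and the optimal order is $n$.

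| Method | Rounds for accuracy $\varepsilon\le1$ |
|---|---|
| Spectral quadratic bound with conditional gradient steps [Jaggi, 2013] | $O(n^2r^2/\varepsilon)$ |
| Acceleration in the Frobenius norm [Nesterov, 2004] | $O(n^{3/2}r/\sqrt\varepsilon)$ |
| Cutting planes [Nemirovski and Yudin, 1983] | $\tilde O(n^2)$ |
| **Theorem 3** | $\tilde O(\min\{n^2,nr^{2/3}\})$ |
| **Theorem 1 (lower bound)** | $\tilde\Omega(\min\{n^2,nr^{2/3}\})$ |

Table 1: Minimizing the convex majorizer over a spectral-norm ball of radius $r\ge1$.

The lower bound is realized by ordinary binary RBMs with an explicit data set, and it also applies to the nonconvex likelihood. It allows a method to examine every sample, and hence to estimate Fisher matrices or higher moments. The upper bound uses only minibatch means. For the majorizer, the rest of a minibatch therefore saves at most logarithmic factors in the worst case.

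The algorithm rests on one fact. For a log partition function, changes in the Hessian are controlled by Kullback–Leibler (KL) divergence, and a line search converts that divergence into a decrease of the objective. The cost of keeping a preconditioner current can thus be charged to progress.

## 2 Preliminaries and Model Definitions

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Tildes hide powers of $\log(nr/\varepsilon)$ for RBMs, and powers of $\log(2dR/\varepsilon)$ for problems of dimension $d$ and radius $R$. They never hide the logarithm of the number of states.

### 2.2 Restricted Boltzmann Machines

An RBM gives $(v,h)\in\{0,1\}^n\times\{0,1\}^n$ a probability proportional to $e^{-E(v,h)}$, where
$$-E(v,h)=v^Tc_{\rm vis}+h^Tc_{\rm hid}+v^TWh.$$
Write $W=W_0+U$, where $W_0$ is the current weight matrix and $U$ is the update. The negative log-likelihood of a data set $\mathcal D$ is $F=f-g$, with
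$$f(U)=\log\sum_{v,h}e^{-E(v,h)},\qquad g(U)=\frac1{|\mathcal D|}\sum_{v\in\mathcal D}\log\sum_h e^{-E(v,h)}.$$
Both terms are convex. Linearizing $g$ gives the convex majorizer
$$Q(U)=f(U)-g(0)-\langle\nabla g(0),U\rangle .$$
The derivation of SSD amounts to the inequalities
$$F(U)\le Q(U)\le F(0)+\langle\nabla F(0),U\rangle+\tfrac{n^2}{2}\|U\|^2 .$$
Thus $Q$ is the limit of all possible improvements to the bound on $f$. We study minimization over $\mathcal B_r=\{U:\|U\|\le r\}$.

### 2.3 Sampling Methods

A *sampling method* with batch size $B$ knows $n$, $r$ and $\mathcal D$, but does not read $W_0$ or the biases. In each round it chooses $U$ with $\|U\|\le\bar r$, where $\bar r\ge r$ is any bound fixed in advance. It then receives:

- $B$ independent exact samples from the model at $W_0+U$;
- $B$ independent exact samples from that model's posterior $p(h\mid v)$, for data vectors of its choice.

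After $T$ rounds it returns $\hat U\in\mathcal B_r$. Randomization and computation are unrestricted. SSD, stochastic gradient descent, AdaGrad, RMSprop and sampled natural-gradient methods all fit this definition when they use exact samples and return a point of the ball.

## 3 The Cost of Updating Restricted Boltzmann Machines

### 3.1 Lower bounds for $F$ and $Q$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge16$, $r\ge1$, $B\ge1$ and $L=\log(nB)$. For every sampling method with batch size $B$ and*
$$1\le T\le c\,\min\{n^2,nr^{2/3}\}/L^5$$
*rounds, there are an RBM and a data set for which, with probability at least $2/3$,*
$$\min\Big\{F(\hat U)-\min_{\mathcal B_r}F,\ \ Q(\hat U)-\min_{\mathcal B_r}Q\Big\}\ \ge\ \frac{c\,nr^{2/3}}{\sqrt L}\ >1 .$$

*Proof.* See Supplemental Section A. □

The hard RBM has many modes with random energies. The energy distribution is memoryless, so each round exposes only a constant number of new modes in expectation, whatever update is tried. A good update must correlate with the hidden signs of these modes.

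### 3.2 Upper bounds for log partition functions

Like the bounds of Carlson et al., ours hold for arbitrary positive weights $\omega_i$. Let
$$\varphi(x)=\log\sum_{i=1}^m\omega_ie^{\langle a_i,x\rangle},\qquad a_i\in\mathbb R^d,\quad |a_i|\le1,\quad |a_i-a_j|\le1. \tag{1}$$

**Theorem 2.** *Let $R\ge1$ and $0<\varepsilon\le1$. Let $C$ be a known compact convex set with $0\in C\subseteq\{|x|\le R\}$. Suppose that $\nabla\varphi$ can be queried within distance one of $C$, with error at most $\tau=(2dR/\varepsilon)^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. A randomized algorithm returns $x\in C$ with $\varphi(x)\le\min_C\varphi+\varepsilon$, with probability at least $9/10$, using*

*(i) $\tilde O((R^2/\varepsilon)^{1/3})$ queries, with no knowledge of $m$, the $a_i$ or the $\omega_i$;*

*(ii) $\tilde O(R^{2/3}+\log m)$ queries, if the differences $a_i-a_j$ are known.*

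*Proof.* See Supplemental Sections B and C. □

An RBM has $n^2$ weights, but its features are the rank-one binary matrices $vh^T$. Hence $\log m=O(n)$, which is small enough for part (ii) to meet the lower bound.

**Theorem 3.** *Let $n\ge16$, $r\ge1$ and $0<\varepsilon\le1$. There is a sampling method with $B=\mathrm{poly}(nr/\varepsilon)$ and $\tilde O(\min\{n^2,nr^{2/3}\})$ rounds that, for every RBM and data set, achieves $Q(\hat U)\le\min_{\mathcal B_r}Q+\varepsilon$ with probability at least $2/3$. It uses only the minibatch means of $vh^T$.*

*Proof.* See Supplemental Section C. □

By Theorem 1, this number of rounds is optimal up to logarithmic factors among methods with polynomial batch size.

### 3.3 Descent with a repaired preconditioner

Write $H_x=\nabla^2\varphi(x)$ and
$$D(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$
The algorithm maintains a constant-factor approximation $P$ of $H_x+\lambda I$. Moving from $x$ to $y$ spoils this approximation in only $\tilde O(D(x,y)/\lambda)$ directions, and gradient differences can find and repair them.

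To keep small errors from accumulating, iteration $t$ inherits its preconditioner from iteration $\pi(t)$, obtained by deleting the lowest nonzero binary digit of $t$. Each chain of inheritance then has logarithmic length. A line search toward $x_{\pi(t)}$ bounds $D(x_{\pi(t)},x_t)$ by the decrease in $\varphi$, so the repair costs telescope. Algorithm 1 summarizes the procedure.

**Algorithm 1** Descent with a repaired preconditioner

Start at $x_0=0$. For $\Delta=R,R/2,R/4,\dots$, while $\Delta>\varepsilon$, run the following phase.

1. Set $\rho=\frac14\sqrt{\min\{1,\Delta\}}$ in variant (i), or $\rho=\frac14$ in variant (ii).
2. Set $K=(R/\rho)^{2/3}$, $\lambda=\Delta/(K\rho^2)$, $T_0=\lceil74K\rceil$ and $z=x_0$.
3. Build $P_0$ at $x_0$, by Lemma 4 in variant (i) or Lemma 6 in variant (ii).
4. For $t=1,\dots,T_0$:
   - Apply the proximal search of Lemma 7 to $(x_{t-1},z,P_{t-1})$, obtaining $(u,y)$.
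   - If the search yields a cut, replace $z$ by the projection of $z-\frac{\Delta}{4\lambda\rho^2}(y-u)$ onto $C$.
   - Obtain $x_t$ by a line search between $u$ and $x_{\pi(t)}$.
   - Obtain $P_t$ by repairing $P_{\pi(t)}$ at $x_t$ (Lemma 5).
5. Set $x_0\leftarrow x_{T_0}$.

Return $x_0$.

### 3.4 Discussion of potential issues

**Nonconvexity.** Theorem 1 covers both $F$ and $Q$. Theorem 3 concerns $Q$, and yields $F(\hat U)\le\min_{\mathcal B_r}Q+\varepsilon$. It does not find a global minimizer of $F$.

**Computation and samples.** Variant (i) needs polynomially many linear-algebra operations and convex quadratic minimizations over $C$. It is already near-optimal for constant $\varepsilon$ and $1\le r\le n^{3/2}$. Variant (ii) solves convex programs with about $m^2$ variables, which is exponential for an RBM. Both need large minibatches, so neither is proposed as a practical replacement for SSD.

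**Scope of the lower bound.** The hard instances have large current weights. The theorem says nothing about methods that analyze $W_0$ directly, or about typical instances.

## 4 Related Work

Upadhya and Sastry [2017] train RBMs by taking several gradient steps on the majorizer $Q$. Guzmán and Nemirovski [2015] give lower bounds for general smooth convex functions on spectral-norm balls. Their instances are not RBM objectives.

The exponent $2/3$ comes from ball-oracle acceleration [Carmon et al., 2020], which builds on Monteiro and Svaiter [2013]. Applied to log-sum-exp functions, that method solves a Hessian linear system at each step. Theorem 2 obtains the same exponent in gradient queries.

The closest algorithmic work is by Karmarkar, O'Carroll and Sidford [2026], who solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. We borrow their ideas of amortizing the learning of a matrix model, controlling movement relative to several earlier iterates, and bisecting cautiously. Their oracle multiplies the feature matrix and its transpose by arbitrary vectors, and their bound hides powers of $\log m$. For an RBM these are powers of $n$. Theorem 2(i) uses only $\nabla\varphi$ and has no dependence on $m$.

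Lemma 6 is a form of the matrix-dictionary recovery of Jambulapati et al. [2023]. We include a proof because we need the dependence on $\log m$ to be linear. Learning curvature from gradients also underlies the method of Jiang and Mokhtari [2023], whose guarantee improves on acceleration once the iteration count exceeds the dimension. Zhang et al. [2026] combine segment searches with occasional Hessian queries.

The lower bound descends from the shifted maxima of Nemirovski and Yudin [1983] and the information arguments of Braun, Guzmán and Pokutta [2017]. Random signs and offsets in a smoothed maximum also appear in [arXiv:2612.37288]. Wu and Fang [2026] give randomized lower bounds with exponent $2/3$ for matrix games, using Gaussian matrices. Theorem 1 instead concerns binary RBMs, a spectral constraint, and access to entire minibatches.

## 5 Discussion

Better use of gradients reduces the cost of minimizing the RBM majorizer from the $O(n^2r^2/\varepsilon)$ given by the spectral quadratic bound to $\tilde O(\min\{n^2,nr^{2/3}\})$. For $r\ge1$, no sampling method with polynomial minibatches does substantially better. We leave open whether this bound can be attained at high accuracy in polynomial time, and how small the minibatches can be made.

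## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.

G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

D. Carlson, V. Cevher, and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. *AISTATS*, 2015.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. *arXiv:2310.18265*, 2023.

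R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. *NeurIPS*, 2023.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. *arXiv:2601.02347*, 2026.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, *arXiv:2612.37288*, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

V. Upadhya and P. S. Sastry. Learning RBM with a DC programming approach. *arXiv:1709.07149*, 2017.

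W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. *arXiv:2610.02095*, 2026.

X. Zhang, L. Chen, C. Liu, and J. Zhang. Near-optimal convex optimization with lazy second-order oracles. *arXiv:2610.03222*, 2026.

# Supplemental Material

## A Proof of Theorem 1

Notation introduced in this section is local to it.

### A.1 The hard instances

Let $q$ be the largest power of two with $8q\le n$. Set
$$N=\left\lfloor\frac{\min\{q^2,qr^{2/3}\}}{C_1L^3}\right\rfloor,\qquad k=\lceil N/q\rceil,\qquad w=\log(32NTB).$$
We choose the absolute constant $C_1$ large, and then $c$ small. The hypothesis on $T$ then gives $N\ge2$, $T=O(cC_1N/L^2)$ and $w=O(L)$. Also $k\le2r^{2/3}$ and $k\min\{N,q\}\le2N$.

By filling cyclic diagonals, choose a set $I\subseteq[q]^2$ of $N$ *cells* with at most $k$ in each row and column.

Let $\chi_1,\dots,\chi_q\in\{\pm1\}^{2q}$ be distinct nonconstant rows of a Sylvester–Hadamard matrix. Index the standard basis of $\mathbb R^{2q}$ as $e_{\alpha,\sigma}$, with $\alpha\in[q]$ and $\sigma=\pm1$. Define
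$$y_{\alpha,\sigma}=\big(e_{\alpha,\sigma},\tfrac12(\mathbf 1+\sigma\chi_\alpha)\big)\in\{0,1\}^{4q},\qquad p_\alpha=y_{\alpha,+}-y_{\alpha,-}.$$
With $\nu=2q+2$,
$$\langle p_\alpha,p_\beta\rangle=\nu\,1_{\alpha=\beta},\qquad\langle p_\alpha,y_{\beta,\sigma}\rangle=\tfrac{\sigma\nu}2\,1_{\alpha=\beta}. \tag{2}$$
Each cell $i=(\alpha,\beta)$ has four vectors $(y_{\alpha,\sigma},y_{\beta,\sigma'},0)\in\{0,1\}^n$, padded with zeros. The data set $\mathcal D$ consists of all $4N$ of them.

Each cell receives a uniform sign $s_i$ and an integer $b_i\ge0$ with $\Pr(b_i=j)=N^{-1}(1-1/N)^j$, all independent. The two vectors of cell $i$ with $\sigma\sigma'=s_i$ are called *live*, and we write $b(x)=b_i$ for them. Let $p^\circ_U$ be the distribution on live vectors proportional to $\exp(x^TUx-wb(x))$, and let
$$Q^\circ(U)=\log\sum_{x\text{ live}}e^{x^TUx-wb(x)}-\frac1{4N}\sum_{x\in\mathcal D}x^TUx .$$

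**Lemma 1.** *For every $(s,b)$ and $\xi>0$, there is an RBM with the following properties for all $\|U\|\le\bar r$.*

1. *The model is within total variation distance $\xi$ of the law of $(x,x)$, where $x\sim p_U^\circ$.*
2. *The posterior gives $h=v$ probability at least $1-\xi$.*
3. *Both $F$ and $Q$ are within $\xi$ of $Q^\circ$ plus a constant independent of $U$.*

*Proof.* Write a binary vector as $x=(e,u,e',u',o)$, where the first four blocks have length $2q$. Let $Y$ be the matrix with columns $\frac12(\mathbf1+\sigma\chi_\alpha)$. The penalty
$$\Pi(x)=(\mathbf1^Te-1)^2+|u-Ye|^2+(\mathbf1^Te'-1)^2+|u'-Ye'|^2+|o|^2$$
is a nonnegative integer. It vanishes exactly on vectors of the form $(y_{\alpha,\sigma},y_{\beta,\sigma'},0)$.

Let the $2q\times2q$ matrix $\Theta$ have entry $-wb_i$ at each live pair of cell $i$, and $-\Lambda$ elsewhere. Then $e^T\Theta e'-\Lambda\Pi(x)$ equals $-wb(x)$ on live vectors and is at most $-\Lambda$ on all others. Since $x_j^2=x_j$, it can be written as $x^TAx$ plus a constant. Define
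$$-E(v,h)=v^TAh-\Lambda'|v-h|^2 .$$
This is an RBM with $W_0=A+2\Lambda'I$ and all biases equal to $-\Lambda'$.

For fixed $\Lambda$, as $\Lambda'\to\infty$, all terms with $v\ne h$ vanish uniformly on $\|U\|\le\bar r$. Therefore
$$f(U)\to\log\sum_xe^{x^T(A+U)x},\qquad g(U)\to\frac1{4N}\sum_{x\in\mathcal D}x^T(A+U)x,$$
and $\nabla g(0)\to\frac1{4N}\sum_{x\in\mathcal D}xx^T$. As $\Lambda\to\infty$, the relative contribution of the vectors that are not live to the first sum vanishes uniformly. Choose $\Lambda$ large, and then $\Lambda'$ large. □

We use these RBMs with $\xi=1/(32TB)$.

### A.2 A good update correlates with the signs

Set
$$\theta=\sqrt{2k\log(32q)},\qquad\gamma=\frac{\nu r}{4\theta},\qquad b_{\max}=\lceil N\log(16N)\rceil .$$
Then $\gamma=\Omega(qr^{2/3}/\sqrt L)$. With probability at least $15/16$, every $b_i$ is at most $b_{\max}$.

Let $\Sigma$ be the $q\times q$ matrix with entries $s_i$ on $I$ and zeros elsewhere. We use the matrix Rademacher inequality [Tropp, 2012]: for fixed $q\times q$ matrices $A_i$,
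$$\Pr\Big(\big\|\textstyle\sum_i s_iA_i\big\|\ge\theta\Big)\le2q\,e^{-\theta^2/(2V)},\qquad V=\max\big\{\|\textstyle\sum A_iA_i^T\|,\|\sum A_i^TA_i\|\big\}.$$
For $\Sigma$ we have $V\le k$, so $\|\Sigma\|\le\theta$ with probability at least $15/16$.

Partition the first $8q$ rows and columns of $U$ into blocks of size $4q$. Let $U^*$ have the single nonzero block
$$U^*_{12}=-\frac{4\gamma}{\nu^2}\sum_{(\alpha,\beta)\in I}s_{\alpha\beta}\,p_\alpha p_\beta^T .$$
By (2), $\|U^*\|=4\gamma\|\Sigma\|/\nu$, which is at most $r$ when $\|\Sigma\|\le\theta$. Also $x^TU^*x=-\gamma s_i\sigma\sigma'$ on cell $i$. This equals $-\gamma$ on live vectors and averages to zero on $\mathcal D$. Hence
$$Q^\circ(U^*)\le\log(2N)-\gamma. \tag{3}$$

For $U\in\mathcal B_r$ and $i=(\alpha,\beta)$, put $Z_i(U)=\frac14p_\alpha^T(U_{12}+U_{21}^T)p_\beta$. This is the average of $\sigma\sigma'\,x^TUx$ over the four vectors of the cell. The average of $x^TUx$ over the two live vectors therefore exceeds its average over all four by $s_iZ_i(U)$. A log-sum-exp is at least the mean of its arguments, so
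$$Q^\circ(U)\ge\frac1N\langle s,Z(U)\rangle-w\max_ib_i. \tag{4}$$

The formula for $Z_i$ defines a $q\times q$ matrix of spectral norm at most $\nu r/2$, and $I$ meets at most $\min\{N,q\}$ of its rows. Thus
$$|Z(U)|^2\le\min\{N,q\}\,\nu^2r^2/4\le16\gamma^2N\log(32q).$$
For each fixed $U\in\mathcal B_r$, Hoeffding's inequality gives
$$\Pr\big(\langle s,Z(U)\rangle\le-\gamma N/2\big)\le\exp\Big(-\frac N{128\log(32q)}\Big). \tag{5}$$

### A.3 Each round reveals few cells

We simulate the samples while revealing the labels $(s_i,b_i)$ gradually. Initially every cell is hidden.

Given a query $U$ and a sign $\varsigma$, let $c_i(\varsigma)$ be the larger value of $x^TUx$ on the two vectors of cell $i$ with $\sigma\sigma'=\varsigma$. Define the *level* of the cell as
$$\ell_i=\lfloor c_i(s_i)/w\rfloor-b_i .$$
Its heavier live vector has log-weight in $[w\ell_i,w\ell_i+w)$.

If hidden cells remain, the simulator scans the integers $j$ downward from $\max_{i,\varsigma}\lfloor c_i(\varsigma)/w\rfloor$. At each $j$, it asks of each hidden cell in turn whether $\ell_i=j$. A positive answer reveals $(i,s_i,b_i)$. If the first positive answer occurs at $j_0$, the simulator completes levels $j_0$ and $j_0-1$ and stops.

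It then draws model samples $(x,x)$ from $p_U^\circ$ conditioned on the cells revealed so far. It answers posterior requests with $h=v$.

**Accuracy.** Every cell that is still hidden has level at most $j_0-2$. The hidden cells therefore have total $p^\circ_U$-mass at most $2Ne^{-w}=1/(16TB)$. Together with Lemma 1, this lets us couple the real and simulated runs so that they differ with probability at most $1/16+2TB\xi=1/8$.

**Number of revealed cells.** Fix the random coins of the method and the simulator, and condition on all answers so far. Each scan starts at the top, so the negative answers about a hidden cell say exactly that $b_i\ge m_i(s_i)$, for some known integers $m_i(\pm1)\ge0$. The labels of hidden cells remain independent.

Given $s_i$, the next question about cell $i$ asks whether $b_i$ equals a particular number that is at most $m_i(s_i)$. By memorylessness, the answer is positive with probability at most $1/N$. At most $2N$ questions follow the first positive answer in a round. Each round therefore reveals at most $3$ cells in expectation. By Markov's inequality, at most $96T$ cells are revealed in total, with probability at least $31/32$.

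### A.4 Conclusion

For fixed coins, the simulated output is determined by the sequence of revealed triples, with separators between rounds. There are $\exp(O(TL))$ such records having at most $96T$ triples and all $b_i\le b_{\max}$.

Apply (5) to the output of each of these records and take a union bound. Since $TL=O(cC_1N/L)$, for small $c$ the probability that any of these outputs has $\langle s,Z\rangle\le-\gamma N/2$ is at most $1/32$.

The failure probabilities sum to $\frac1{16}+\frac1{16}+\frac18+\frac1{32}+\frac1{32}<\frac13$. Outside the failure events, (3), (4) and Lemma 1 show that both optimality gaps are at least
$$\gamma/2-wb_{\max}-\log(2N)-2\xi .$$
The subtracted terms total $O(NL^2)=O(qr^{2/3}/(C_1L))$, which is at most $\gamma/4$ for large $C_1$. Both gaps are then at least $\gamma/4\ge cnr^{2/3}/\sqrt L$. This exceeds one because $T\ge1$ forces $cnr^{2/3}\ge L^5$. Averaging over $(s,b)$ gives a fixed RBM with the stated property. □

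## B Building and Repairing Preconditioners

Let $G_x=H_x+\lambda I$. A positive definite matrix $P$ is an *$a$-fit at $x$* if
$$(1-a)P\preceq G_x\preceq(1+a)P .$$

In Sections B and C, "polynomial" means polynomial in $2dR/\varepsilon$. The parameters $\Delta,\rho,K,\lambda$ and their inverses are polynomially bounded. We choose two sufficiently small inverse polynomials, a tolerance $\delta$ and a failure parameter $\zeta$, and then choose $\tau$ smaller still.

Each random trial below fails with probability $O(\zeta\sqrt d)$, and there are polynomially many trials. We work on the event that none fails, which has probability at least $9/10$. The algorithm is stopped if it exceeds its query budget.

**Lemma 2.** *For $\varphi$ as in (1):*

*(a) $|\nabla\varphi|\le1$, $\operatorname{tr}H_x\le1$, and $H_y\preceq e^{|x-y|}H_x$.*

*(b) There are matrices $M_x$ with $H_x=M_x^TM_x$ and $\|M_x-M_y\|_F^2\le D(x,y)$.*

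*Proof.* Let $p_x(i)\propto\omega_ie^{\langle a_i,x\rangle}$. The gradient and Hessian are the mean and covariance of $a_i$ under $p_x$, which gives the first two bounds. We have $p_y\le e^{|x-y|}p_x$ pointwise. Since a variance is the smallest mean squared deviation from a constant, the third bound follows.

For (b), let $M_x$ have rows $\sqrt{p_x(i)p_x(j)/2}\,(a_i-a_j)^T$, indexed by ordered pairs. Then $M_x^TM_x=H_x$. Also $D(x,y)=\mathrm{KL}(p_y\|p_x)$. Jensen's inequality gives $\sum_i\sqrt{p_x(i)p_y(i)}\ge e^{-D(x,y)/2}$, and so
$$\|M_x-M_y\|_F^2\le1-\Big(\sum_i\sqrt{p_x(i)p_y(i)}\Big)^2\le D(x,y).\qquad\square$$

**Lemma 3.** *Two queries give $G_xu$ with error at most $3\sqrt\tau\,|u|$.*

*Proof.* Lemma 2(a) gives $\|H_y-H_x\|\le2|x-y|$ for $|x-y|\le1$. For a unit vector $u$, a gradient difference quotient with step $\sqrt\tau$ has truncation error at most $\sqrt\tau$ and oracle error at most $2\sqrt\tau$. □

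In the next two lemmas, $0<\eta\le1/64$ and $1/\eta=\tilde O(1)$.

**Lemma 4.** *Let $0\le a\le1/4$, and let $\kappa\ge2$ be polynomially bounded. Suppose that the eigenvalues of $P^{-1}G_x$ lie in $[1/\kappa,\kappa]$, and that all but $k$ of them lie in $[1-a,1+a]$. Then an $(a+4\eta)$-fit at $x$ can be found with $\tilde O(1+k)$ queries, without knowing $k$.*

*Proof.* Let $E=P^{-1/2}G_xP^{-1/2}$ and $j=\lceil C_2\eta^{-1}\log(d/\zeta)\rceil$, for a large absolute constant $C_2$.

*The test.* To test a positive semidefinite matrix $X$, draw a uniform unit vector $z$ and compute $X^jz$. The test *fires* if the computed vector has norm at least $(1+a+3\eta)^j$. In that case let $u$ be its normalization.

Except with probability $O(\zeta\sqrt d)$, we have $|X^jz|\ge\zeta\|X\|^j$. Suppose each product has error at most $\tau'$ times the norm of its input. If $\|X\|<1/2$, the test cannot fire. Otherwise the accumulated error is at most
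$$(\|X\|+\tau')^j-\|X\|^j\le(4j\tau'/\zeta)\,|X^jz| .$$
Let $V$ be the span of the eigenvectors of $X$ with eigenvalue at least $1+a+2\eta$. The component of $X^jz$ outside $V$ has norm at most $(1+a+2\eta)^j$. For a small inverse polynomial $\tau'$, two conclusions follow:

- If $\|X\|>1+a+4\eta$, the test fires.
- If the test fires, $u$ is within $1/(16d)$ of a unit vector in $V$.

*The procedure.* Test $E$. If the test fires, replace $P$ by $P^{1/2}(I+\eta uu^T)P^{1/2}$ and restart. Otherwise $2I-E\succeq0$, and we test this matrix. If that test fires, replace $P$ by $P^{1/2}(I-\eta uu^T)P^{1/2}$ and restart. If neither fires, $P$ is an $(a+4\eta)$-fit.

*The number of updates.* For the eigenvalues $\sigma_i$ of $E$, define
$$\Phi=\sum_i\operatorname{dist}\big(\log\sigma_i,\,[\log(1-a),\log(1+a)]\big).$$
Initially $\Phi\le k\log\kappa$.

Suppose first that $u\in V$ exactly, so that only the eigenvalues on $V$ change. In the first kind of update they remain at least $(1+a+2\eta)/(1+\eta)\ge1+a$, and their product is divided by $1+\eta$. In the second kind they remain at most $(1-a-2\eta)/(1-\eta)\le1-a$, and their product is divided by $1-\eta$. In both cases $\Phi$ falls by at least $\log(1+\eta)$, and $\max_i|\log\sigma_i|$ does not increase.

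The actual $u$ changes the updated $P$ by a factor within $e^{\pm\eta/(4d)}$ in the semidefinite order. Each $\log\sigma_i$ is therefore perturbed by at most $\eta/(4d)$, and $\Phi$ still falls by at least $\eta/2$. There are thus at most $2k\eta^{-1}\log\kappa$ updates.

Since $k\le d$, the spectrum stays in $[\kappa^{-2},\kappa^2]$ throughout. Hence $\|P^{-1}\|$ stays polynomially bounded, and Lemma 3 supplies products of the required accuracy. □

**Lemma 5.** *Given an $a$-fit at $x$ with $a+7\eta\le1/4$, an $(a+7\eta)$-fit at $y$ can be found with $\tilde O(1+D(x,y)/\lambda)$ queries.*

*Proof.* Write $|u|_G=\sqrt{u^TGu}$. Since $|u|_{G_x}=|(M_xu,\sqrt\lambda\,u)|$,
$$\big|\,|u|_{G_y}-|u|_{G_x}\big|\le|(M_x-M_y)u|. \tag{6}$$
By Lemma 2(b), at most $k_0=D(x,y)/(\eta^2\lambda)$ singular values of $M_x-M_y$ exceed $\eta\sqrt\lambda$. On a subspace of codimension at most $k_0$, the right side of (6) is therefore at most $\eta|u|_{G_x}$. On that subspace,
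$$(1-a-3\eta)|u|_P^2\le|u|_{G_y}^2\le(1+a+3\eta)|u|_P^2 .$$
By the Courant–Fischer theorem, at most $2k_0$ eigenvalues of $P^{-1}G_y$ lie outside $[1-a-3\eta,1+a+3\eta]$. Apply Lemma 4 with $\kappa=2(1+1/\lambda)$. □

**Lemma 6.** *If the differences $a_i-a_j$ are known, a $1/8$-fit at any point of $C$ can be found with $\tilde O(1+\log m)$ queries.*

*Proof.* Start with the smallest $\mu\in\{\lambda,2\lambda,4\lambda,\dots\}$ that is at least $8$. Then $\mu I$ is a $1/8$-fit for $H_x+\mu I$. It suffices to show how to halve the regularization.

Let $P$ be a $1/8$-fit for $H_x+2\mu I$. Then $E=P^{-1/2}(H_x+\mu I)P^{-1/2}$ has spectrum in $[7/16,9/8]$. If $\|\bar X-E\|\le1/25$, then $P^{1/2}\bar XP^{1/2}$ is a $1/8$-fit for $H_x+\mu I$. We construct such an $\bar X$.

Let $\mathcal A$ consist of the vectors $P^{-1/2}(a_i-a_j)$ and the columns of $P^{-1/2}$. Let $\mathcal K$ be the set of nonnegative combinations $X$ of the matrices $uu^T$, $u\in\mathcal A$, that satisfy $X\preceq2I$. This known compact convex set contains $E$.

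Set $\beta=1/300$ and start from $S=0$. Write $\Psi=\operatorname{tr}(e^S+e^{-S})$. In each step, draw $l=O(\log((m+d)/\zeta))$ fresh uniform sign vectors $z_j$ and form
$$Y^\pm=\frac1l\sum_{j=1}^le^{\pm S/2}z_jz_j^Te^{\pm S/2}.$$
Choose $X\in\mathcal K$ minimizing $\langle Y^+-Y^-,X\rangle$, and replace $S$ by $S+\beta(X-E)$. Run $J=\lceil\beta^{-2}\log(2d)\rceil$ steps.

The matrix $S$ is stored implicitly, and a product with $S$ costs one product with $E$. Since $\|S\|\le2\beta J=O(\log 2d)$, a Taylor polynomial computes $e^{\pm S/2}z_j$ to inverse-polynomial accuracy with $\tilde O(1)$ products. It amplifies product errors by at most $e^{\|S\|+1}$, which is polynomial.

For a fixed vector $u'$, the mean of $\langle z_j,u'\rangle^2$ lies in $(1\pm\beta)|u'|^2$ except with probability $2e^{-l\beta^2/8}$ [Achlioptas, 2003]. A union bound gives $u^TY^\pm u\in(1\pm\beta)\,u^Te^{\pm S}u$ for all $u\in\mathcal A$. Allowing $\beta\Psi$ for numerical error, we obtain
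$$|\langle Y^+-Y^--e^S+e^{-S},X'\rangle|\le3\beta\Psi\qquad\text{for all }X'\in\mathcal K .$$
The chosen $X$ therefore satisfies $\langle e^S-e^{-S},X-E\rangle\le6\beta\Psi$.

Now use the Golden–Thompson inequality $\operatorname{tr}e^{S+Z}\le\operatorname{tr}(e^Se^Z)$, the bound $e^Z\preceq I+Z+Z^2$ for $\|Z\|\le1$, and $\|X-E\|\le2$. Together they show that each step multiplies $\Psi$ by at most $1+10\beta^2$. The average $\bar X$ of the chosen matrices satisfies
$$\|\bar X-E\|=\frac{\|S\|}{\beta J}\le\frac{\log(2d)+10\beta^2J}{\beta J}\le11\beta<\frac1{25}.\qquad\square$$

## C Proofs of Theorems 2 and 3

### C.1 Line search

Given two points of $C$, bisect the segment between them according to the sign of the measured directional derivative. Since $\|H_x\|\le1$, $\tilde O(1)$ queries give a point $x$ with $\langle\nabla\varphi(x),w-x\rangle\ge-\delta$ for both endpoints $w$. Equivalently,
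$$D(w,x)\le\varphi(w)-\varphi(x)+\delta\qquad\text{for both endpoints }w. \tag{7}$$

### C.2 Proximal search

For $y\in C$, let $\psi_y(u)=\varphi(u)+\frac\lambda2|u-y|^2$, and let $\operatorname{prox}(y)$ be its minimizer over $C$. The map $\operatorname{prox}$ is nonexpansive. Define the residual
$$\operatorname{res}(u;y)=\max_{w\in C}\langle\nabla\psi_y(u),u-w\rangle .$$
One query measures it to within $2R\tau\le\delta/4$. Call $u\in C$ *certified for $y$* if the measured residual is at most $\delta/2$.

A certified point has residual at most $\delta$. With $q=\lambda(y-u)$, it therefore satisfies
$$\langle\nabla\varphi(u),w-u\rangle\ge\langle q,w-u\rangle-\delta\quad(w\in C),\qquad|u-\operatorname{prox}(y)|\le\sqrt{\delta/\lambda}. \tag{8}$$
The second bound follows from strong convexity. Conversely, the residual vanishes at $\operatorname{prox}(y)$ and has a polynomial Lipschitz constant in $u$. Every point of $C$ within a sufficiently small inverse-polynomial distance of $\operatorname{prox}(y)$ is therefore certified.

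Let $C_y=\{u\in C:|u-y|\le\rho\}$. Given $P$, the *local solver* starts at $u=y$ and performs a fixed number $\tilde O(1)$ of the iterations
$$u\leftarrow\arg\min_{w\in C_y}\ \langle\nabla\psi_y(u),w\rangle+2|w-u|_P^2,$$
using measured gradients. Suppose that
$$P/4\preceq G_u\preceq4P\qquad\text{for all }u\in C_y. \tag{9}$$
Then the exact iteration contracts by a factor $15/16$ in the $P$-norm, and gradient errors add $O(\tau/\sqrt\lambda)$ per step. Under (9), the solver thus finds the minimizer of $\psi_y$ on $C_y$ to any prescribed inverse-polynomial accuracy. If also $\operatorname{prox}(y)\in C_y$, its output is certified.

**Lemma 7.** *Given $x,z\in C$ and a $1/4$-fit $P$ at $x$, $\tilde O(1)$ queries produce $y\in C$ and $u\in C_y$ such that $\varphi(u)\le\varphi(x)+\delta$ and at least one of the following holds.*

- ***Descent:*** $\varphi(u)\le\varphi(x)-\lambda\rho^2/8$.
- ***Cut:*** *$u$ is certified for $y$, and $q=\lambda(y-u)$ satisfies $\langle q,z-y\rangle\ge-\Delta/8$.*

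*The algorithm can check whether the cut condition holds.*

*Proof.* For $s\in[0,1]$, put $y_s=x+s(z-x)$. Let $u_s$ be the output of the local solver at $y_s$, and let $q_s=\lambda(y_s-u_s)$. *Accept* $s$ if $u_s$ is certified and $s\langle q_s,z-x\rangle\le0$. For an accepted $s$, taking $w=x$ in (8) gives
$$\varphi(x)-\varphi(u_s)\ge D(x,u_s)+\lambda|y_s-u_s|^2-\delta. \tag{10}$$
In particular, $\varphi(u_s)\le\varphi(x)+\delta$.

*Suppose $0$ is rejected.* Lemma 2(a) gives (9) at $y=x$, so rejection implies $\operatorname{prox}(x)\notin C_x$. The minimizer $p$ of $\psi_x$ on $C_x$ then has $|p-x|=\rho$, and hence $\varphi(p)\le\varphi(x)-\lambda\rho^2/2$. Since $u_0$ approximates $p$, the pair $(u_0,y_0)$ gives descent.

*Suppose $0$ and $1$ are accepted.* The pair $(u_1,y_1)$ gives a cut, because $y_1=z$.

*Otherwise*, bisect until an accepted $s$ and a rejected $s'$ satisfy $0<s'-s\le\delta$. Return $(u_s,y_s)$. If
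$$D(x,u_s)+\lambda|y_s-u_s|^2\ge\lambda\rho^2/4,$$
then (10) gives descent. Assume the opposite, so that $|y_s-u_s|\le\rho/2$ and $D(x,u_s)\le\lambda/64$.

By (6) and Lemma 2(b), $(7/8)^2G_x\preceq G_{u_s}\preceq(9/8)^2G_x$. Every point of $C_{y_{s'}}$ lies within $3\rho/2+2R\delta\le1/2$ of $u_s$. Lemma 2(a) now gives (9) at $y_{s'}$, since
$$\tfrac54\big(\tfrac98\big)^2e^{1/2}<4,\qquad\tfrac34\big(\tfrac78\big)^2e^{-1/2}>\tfrac14 .$$
Nonexpansiveness and (8) give
$$|\operatorname{prox}(y_{s'})-y_{s'}|\le\rho/2+\sqrt{\delta/\lambda}+4R\delta\le\rho .$$
Thus $u_{s'}$ is certified, and $s'$ was rejected because $\langle q_{s'},z-x\rangle>0$.

Both points are certified, so $|q_s-q_{s'}|\le\lambda(4R\delta+2\sqrt{\delta/\lambda})$. For small $\delta$,
$$\langle q_s,z-y_s\rangle=(1-s)\langle q_s,z-x\rangle\ge-2R\,|q_s-q_{s'}|\ge-\Delta/8 .$$
This is a cut. □

### C.3 Proof of Theorem 2

Let $x^*$ minimize $\varphi$ on $C$, with value $\varphi^*$. Initially $\varphi(0)-\varphi^*\le R$. It suffices to analyze a phase that starts with $\varphi(x_0)-\varphi^*\le\Delta$, and to show that it ends with gap at most $\Delta/2$.

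**The preconditioners.** Set $\eta=1/(64(1+\log_2T_0))$. In variant (ii), Lemma 6 gives a $1/8$-fit $P_0$.

In variant (i), start from $\lambda I$. Since $\operatorname{tr}H_{x_0}\le1$, at most $16/\lambda$ eigenvalues of $G_{x_0}/\lambda$ lie outside $[1,1+1/16]$. Lemma 4 with $a=1/16$ gives a $1/8$-fit at cost $\tilde O(1+1/\lambda)$. This is $\tilde O(K)$, because $1/\lambda=K\rho^2/\Delta\le K$.

Each $P_t$ is obtained from $P_0$ through at most $1+\log_2T_0$ applications of Lemma 5. Since $1/8+7/64<1/4$, every $P_t$ is a $1/4$-fit at $x_t$. Lemma 7 therefore applies in every iteration.

**The gap halves.** By Lemma 7 and (7), $\varphi(x_t)\le\varphi(u)+\delta\le\varphi(x_{t-1})+2\delta$. Suppose that $\varphi(x_{T_0})-\varphi^*>\Delta/2$. Then every point $u$ returned by Lemma 7 during the phase has gap at least $\Delta/2-2\delta T_0$.

In a cut iteration, (8) and convexity give $\langle q,u-x^*\rangle\ge\varphi(u)-\varphi^*-\delta$. Since $\langle q,y-u\rangle\ge0$,
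$$\langle q,z-x^*\rangle=\langle q,z-y\rangle+\langle q,y-u\rangle+\langle q,u-x^*\rangle\ge\Delta/4 .$$
Also $|q|\le\lambda\rho$. The update of $z$ is a projected step along $-q$ with coefficient $\Delta/(4\lambda^2\rho^2)$. It therefore reduces $|z-x^*|^2$ by at least
$$\frac{\Delta^2}{16\lambda^2\rho^2}=\frac{K^2\rho^2}{16}.$$
Initially $|z-x^*|^2\le4R^2=4K^3\rho^2$, so there are at most $64K$ cut iterations.

Every other iteration gives a descent of $\lambda\rho^2/8=\Delta/(8K)$. Their number is at most $8K(1+2\delta T_0/\Delta)\le9K$. The total is at most $73K<T_0$, a contradiction.

**The query count.** The proximal searches and line searches cost $\tilde O(K)$ queries in total. For the repairs, (7) gives
$$D(x_{\pi(t)},x_t)\le\varphi(x_{\pi(t)})-\varphi(x_t)+\delta .$$
For each $j$, the intervals $(\pi(t),t]$ of length $2^j$ are disjoint. The objective rises by at most $2\delta$ per iteration, so the divergences over these intervals sum to at most $\Delta+3\delta T_0\le2\Delta$. Summing over $j$,
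$$\sum_{t=1}^{T_0}D(x_{\pi(t)},x_t)\le2\Delta(1+\log_2T_0).$$
By Lemma 5, all repairs together cost $\tilde O(T_0+\Delta/\lambda)=\tilde O(K)$ queries.

There are $O(\log(2R/\varepsilon))$ phases. In variant (i), $K=O((R^2/\varepsilon)^{1/3})$. In variant (ii), $K=O(R^{2/3})$, and building $P_0$ adds $\tilde O(1+\log m)$ queries per phase. □

### C.4 Proof of Theorem 3

Identify matrices with vectors in $\mathbb R^{n^2}$, and set
$$x=nU,\qquad a_{v,h}=\frac{vh^T-\nabla g(0)}n .$$
Let $\omega_{v,h}=e^{-E(v,h)}$, evaluated at $W_0$. The entries of $vh^T$ and $\nabla g(0)$ lie in $[0,1]$. Hence (1) holds, and $Q(U)=\varphi(x)-g(0)$.

The differences of the features are known, and $m=4^n$. The set $C=n\mathcal B_r$ has Euclidean radius $R=n^{3/2}r$. Theorem 2(ii) therefore uses $\tilde O(nr^{2/3}+n)=\tilde O(nr^{2/3})$ queries, all with $\|U\|\le r+1$.

When $nr^{2/3}>n^2$, use the center-of-gravity method with measured gradients instead. By Grünbaum's inequality, each cut leaves at most a fraction $1-1/e$ of the volume. After $O(n^2\log(8R/\varepsilon))$ cuts, some point of $x^*+\frac\varepsilon{8R}(C-x^*)$ has been removed. The query point responsible has gap at most $\varepsilon/4+2R\tau$. Now pass through all the query points, each time running a line search between the current candidate and the next point. By (7), the final candidate has gap at most $\varepsilon$. This takes $\tilde O(n^2)$ queries.

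It remains to implement the gradient oracle. One round at $U=0$ estimates $\nabla g(0)$, from posterior samples for uniformly drawn data vectors. Each later round estimates $\nabla f(U)$ by the mean of $vh^T$ over the model samples. By Hoeffding's inequality and a union bound, a batch size $B=\mathrm{poly}(nr/\varepsilon)$ makes every resulting estimate of $\nabla\varphi$ accurate to $\tau$, with probability at least $9/10$. The overall success probability is at least $4/5$. □
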